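# Optimal Retractions for Tangent-Linearized Gaussian Inference on Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent-linearized inference approximates a Gaussian projected or conditioned onto a manifold by a tangent Gaussian pushed through a retraction. Existing $W_2$ bounds take the retraction as given and depend on extrinsic curvature. We determine how far the choice of retraction can improve them. The manifold is smooth, $d$-dimensional and of positive reach, and the retraction stays fixed as the noise scale $\sigma$ tends to zero.

For isotropic noise centered on the manifold, the least value of $\limsup\sigma^{-3}W_2$ for marginalization is the intrinsic quantity $|\mathrm{Scal}|/\sqrt{2d(d+4)}$. We also find the optimal constant for conditioning in this setting. The two constants vanish together only where the second fundamental form does.

For isotropic noise with mean ranging over the reach tube, marginalization error $O(e^{-c/\sigma^2})$ is attainable at every mean if and only if the focal polynomial $\det(I-A_w)$ is harmonic on every normal space. Otherwise, at some mean, no retraction attains $o(\sigma^3)$, and at some mean no smooth retraction attains $o(\sigma^{2d+6})$ even with a tangent Gaussian refitted at scale $\sigma$. The harmonic class contains all flat manifolds. It also contains the non-flat manifolds of real symmetric $k\times k$ matrices with a prescribed simple spectrum, $k\ge3$.

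## I. Introduction

Constrained estimators often report uncertainty as a Gaussian on a tangent space together with a retraction onto the constraint manifold. Guo, Forbes and Barfoot [1] developed this representation for marginalization and conditioning. Seo, Lee and Sim [2] bounded its error in the 2-Wasserstein distance. For covariance $\sigma^2I$ and a mean on the manifold, their bounds have order $\sigma^2$ for marginalization and $\sigma^{3/2}$, up to logarithms, for conditioning. Curvature and retraction error enter these bounds as positive terms, so the bounds cannot detect cancellation between them.

The closest earlier work comes from nonlinear regression. Pázman [3] obtained the leading term of the density of a projected Gaussian, also known as the saddlepoint approximation [4]. He showed that it is almost exact when the Riemann tensor vanishes, and expressed the corrections through that tensor [5], as in Weyl's tube formula [6]. The flat case of our exponential upper bound is essentially his. Efron [7] asked when one transformation makes a one-parameter family on the line normal, and [8] studies limits of Gaussian approximations built from the Fisher metric. To our knowledge, the following question has not been answered: **how much of the linearization error survives the best possible retraction?**

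We allow the retraction to depend on the manifold, the mean and the shape of the covariance. It may not depend on the scale $\sigma$, since a scale-dependent transport map could reproduce the target exactly. Our contributions are as follows.

- **Sharp constants and orders.** For isotropic noise centered on the manifold, we find the optimal coefficient of $\sigma^3$ for both operations (Theorems III.1 and IV.1). For marginalization with any covariance shape and any offset below the reach, a finite vanishing index of the density determines the optimal order (Theorem III.2).
- **A criterion for exponential accuracy.** For isotropic marginalization at all means in the reach tube, the criterion is harmonicity of the focal polynomial (Theorem III.4). It is strictly weaker than flatness (Proposition V.1).
- **A lower bound without regularity.** For centered isotropic marginalization at a point of negative scalar curvature, no Borel map attains $o(\sigma^3)$. At a point of positive scalar curvature, some Borel map is exponentially accurate (Theorem III.5).

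The smooth constructions rest on the isochore Morse lemma of Colin de Verdière and Vey [9]. The lower bounds compare the action of one map at different noise scales.

## II. Preliminaries

Let $\gamma=\mathcal N(0,I_d)$ and $U\sim\gamma$, and let $B(r)$ be the closed ball of radius $r$ in $\mathbb R^d$. Limits are taken as $\sigma\downarrow0$ with all other data fixed. A quantity is *negligible* if it is $O(e^{-c/\sigma^2})$ for some $c>0$.

*a) Wasserstein distance.* An $L$-Lipschitz map multiplies $W_2$ by at most $L$. We use the following three further facts.

- **(W1)** For any point $p$, $W_2^2(P,Q)\le2\int|y-p|^2\,d|P-Q|$ [10, Thm. 6.15].
- **(W2)** For $G=\mathcal N(0,\lambda^2I)$, $W_2^2(P,G)\le2\lambda^2\,\mathrm{KL}(P\|G)\le2\lambda^2\chi^2(P\|G)$ [11].
- **(W3)** Suppose $P_\sigma,P'_\sigma\to\gamma$ in $W_2$, with bounded moments of every order. Then for each polynomial $f$,
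$$\Big|\int f\,d(P_\sigma-P'_\sigma)\Big|\le\big(\|\nabla f\|_{L^2(\gamma)}+o(1)\big)\,W_2(P_\sigma,P'_\sigma).$$

To get (W3), integrate $\nabla f$ along the segments of an optimal coupling, then use Cauchy–Schwarz and uniform integrability.

We also use a classical consequence of the Phragmén–Lindelöf and Paley–Wiener theorems.

- **(L)** If $\zeta$ is a finite signed measure on $[0,t_1]$ and $\int e^{-t/2\sigma^2}d\zeta(t)$ is negligible, then $\zeta$ vanishes on some interval $[0,t_0)$ with $t_0>0$.

*b) Curvature and the focal polynomial.* Let $\mathcal M\subset\mathbb R^n$ be a $C^\infty$ embedded submanifold without boundary, closed as a set, with dimension $1\le d<n$ and reach at least $\rho\in(0,\infty)$. Write $\Pi_y$ for the projector onto $T_y\mathcal M$ and $g$ for a Borel nearest-point map.

For $w\in N_y\mathcal M$, the shape operator is defined by $\langle A_wu,v\rangle=\langle\mathrm{II}_y(u,v),w\rangle$. It satisfies $\|A_w\|_{\rm op}\le|w|/\rho$. With $H=\operatorname{tr}\mathrm{II}$, the Gauss equation gives $\mathrm{Scal}=|H|^2-\|\mathrm{II}\|_F^2$. The *focal polynomial* at $y$ is
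$$\mathcal D_y(w):=\det(I-A_w),\qquad w\in N_y\mathcal M .$$
On $\{|w|<\rho\}$, the map $(y,w)\mapsto y+w$ is a diffeomorphism onto the tube $\mathcal T_\rho$. Its Jacobian is $\mathcal D_y(w)$, and $g(y+w)=y$ [6], [12].

Let $|w|<\rho$, and let $e_i$ be an orthonormal eigenbasis of $I-A_w$ with eigenvalues $b_i$. Differentiating the determinant twice and using the Gauss equation gives
$$\Delta\mathcal D_y(w)=\mathcal D_y(w)\sum_{i\ne j}\frac{\sec(e_i,e_j)}{b_ib_j},\qquad \Delta\mathcal D_y(0)=\mathrm{Scal}(y),\tag{1}$$
where $\Delta$ is the Laplacian of $N_y\mathcal M$.

*c) Retractions and their error.* Fix $p\in\mathcal M$, $\Sigma\succ0$ and $\mu=p+\delta$, where $\delta\in N_p\mathcal M$ and $|\delta|<\rho$. Put $T=T_p\mathcal M$ and $X\sim\mathcal N(\mu,\sigma^2\Sigma)$. The *centered isotropic case* is $\delta=0$, $\Sigma=I$.

The marginal law is $P^{\rm marg}_\sigma=\mathcal L(g(X))$. We consider the conditioned law only in the centered isotropic case, where $dP^{\rm cond}_\sigma\propto e^{-|y-p|^2/2\sigma^2}d\mathrm{Vol}$. The tangent law is
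$$Q_\sigma=\mathcal N(0,\sigma^2\Sigma_T),\qquad \Sigma_T=(I-A_\delta)^{-1}\,\Pi_p\Sigma\Pi_p\,(I-A_\delta)^{-1}.$$
In the centered isotropic case this is the tangent law of [1], [2] for both operations. The factor $(I-A_\delta)^{-1}$ is the tangential part of $Dg(\mu)$.

A *weak retraction* is a Borel map $R:T\to\mathcal M$ with $R(x)=p+x+o(|x|)$. It is a *retraction* if it is $C^2$ near $0$, as in [2], and a *smooth retraction* if it is $C^\infty$ near $0$. For any Borel map $R$ independent of $\sigma$, put
$$\mathcal E_\sigma(R):=W_2(P_\sigma,R_\#Q_\sigma)\in[0,\infty].$$
From now on we use the coordinate $v=\Sigma_T^{-1/2}x$ on $T$, so that $Q_\sigma=\mathcal L(\sigma U)$.

### A. Local form of the two laws

**Lemma II.1 (Local density).** For either law and every sufficiently small neighborhood $\mathcal O$ of $p$, the measure
$$d\widetilde P_\sigma=(2\pi\sigma^2)^{-d/2}e^{-F/2\sigma^2}J_\sigma\,\mathbf 1_{\mathcal O}\,d\mathrm{Vol}\tag{2}$$
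makes $\int(1+|y-p|^2)\,d|P_\sigma-\widetilde P_\sigma|$ negligible. Here $F$ and $J_\sigma$ are as follows.

For marginalization, put $\Sigma_y=\Pi_y\Sigma\Pi_y|_{T_y\mathcal M}$ and $z_y=\Pi_y(y-\mu)$. Let $m_y+\sigma W_y$, with $W_y$ centered Gaussian, have the conditional law of $X-y$ given $\Pi_y(X-y)=0$. Then
$$F(y)=\langle z_y,\Sigma_y^{-1}z_y\rangle,\qquad J_\sigma(y)=\frac{\mathbb E\,\mathcal D_y(m_y+\sigma W_y)}{\sqrt{\det\Sigma_y}}=:\sum_{k\le d/2}\sigma^{2k}J_k(y).\tag{3}$$

For conditioning, $F(y)=|y-p|^2$ and $J_\sigma=1/Z_\sigma$, where
$$Z_\sigma=(2\pi\sigma^2)^{-d/2}\int_{\mathcal M}e^{-|y-p|^2/2\sigma^2}d\mathrm{Vol}.$$

*Proof.* The set $\{y+w:y\in\mathcal O,\ |w|<\rho\}$ is a neighborhood of $\mu$. Since $|g(X)-p|\le2|X-p|$, its complement contributes negligibly. On this set, integrate the density of $X$ against $\mathcal D_y(w)\,dw$. Because $m_p=\delta$, we have $\sup_{\mathcal O}|m_y|<\rho$ for small $\mathcal O$. Extending the integral to all of $N_y\mathcal M$ therefore has negligible cost. Factoring the Gaussian density into its tangential marginal and normal conditional gives (3).

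For conditioning, the tube Jacobian is at least $2^{-d}$ on $|w|<\rho/2$. Hence the volume of $\mathcal M$ within distance $t$ of $p$ is $O((1+t)^n)$, and the tail outside $\mathcal O$ is negligible. ∎

In both cases $F(p)=0$, $dF(p)=0$ and $\frac12\operatorname{Hess}F(p)=\Sigma_T^{-1}$. For marginalization this holds because $y\mapsto z_y$ vanishes at $p$ with derivative $I-A_\delta$. When $\Sigma=I$, (3) becomes
$$m_y=(I-\Pi_y)(\mu-y),\qquad J_k(y)=\frac{\Delta^k\mathcal D_y(m_y)}{2^kk!}.\tag{4}$$
For conditioning, Laplace's method gives an asymptotic series $J_\sigma\sim\sum_k\sigma^{2k}J_k$ with constant coefficients and $J_0=1$.

For either law define
$$a:=\frac{J_1(p)}{J_0(p)},\qquad \nu:=\inf_{k\ge1}\,\big(2k+\operatorname{ord}_pJ_k\big)\in\{2,3,\dots,\infty\},$$
where $\operatorname{ord}_p$ is the order of vanishing at $p$. Thus $\nu=2$ exactly when $a\neq0$.

### B. Normal form

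For $d\ge2$ the next lemma is a version of the isochore Morse lemma [9]. We include a proof by Moser's method [13].

**Lemma II.2 (Isochore chart).** Suppose that $d\ge2$, or that $P_\sigma$ is the marginal law. There is a smooth retraction $\Phi$ such that, near $0$, $F(\Phi(v))=|v|^2$ and the pullback of $J_0\,d\mathrm{Vol}$ has a radial density.

*Proof.* Let $d\ge2$. The Morse lemma, followed by an orthogonal change of variable, gives a smooth retraction in which $F=|v|^2$. Let $j$ be the pulled-back density and put $\bar j(v)=\int_{SO(d)}j(Ov)\,dO$. Write $O=e^{L}$ with a bounded Borel choice of skew matrix $L$, and set
$$\xi(v)=\int_{SO(d)}\int_0^1\big(j(e^{tL}v)-j(0)\big)\,Lv\,dt\,dO .$$
This field is smooth, orthogonal to $v$, and $O(|v|^2)$. The divergence of the integrand is $\frac{d}{dt}j(e^{tL}v)$, so $\operatorname{div}\xi=\bar j-j$.

By the continuity equation, the time-one flow of $\xi/((1-t)\bar j+tj)$ pushes $\bar j\,dv$ to $j\,dv$. It preserves $|v|$ and has derivative $I$ at $0$. Composing the Morse chart with this flow gives $\Phi$.

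For marginalization onto a curve with unit tangent $e=e(y)$, use the coordinate
$$v=\langle y-\mu,e\rangle\big/\sqrt{e^\top\Sigma e}.\tag{5}$$
Then $F=v^2$. Here $m_y=\mu-y+\Sigma e\,\langle y-\mu,e\rangle/(e^\top\Sigma e)$, and differentiation in arclength gives $v'=(1-\langle e',m_y\rangle)/\sqrt{e^\top\Sigma e}=J_0$. The pulled-back density is therefore $1$. ∎

Fix a small $r$. Extend $\Phi|_{B(r)}$ to a bounded Lipschitz map by first projecting onto $B(r)$. Let $j_\sigma$ and $j_k$ be the pulled-back densities of $J_\sigma\,d\mathrm{Vol}$ and $J_k\,d\mathrm{Vol}$. Let $\pi_\sigma$ be the probability measure proportional to $j_\sigma(\sigma u)\mathbf 1_{\{|u|\le r/\sigma\}}\,\gamma(du)$. By Lemma II.1 its normalizing constant is $1$ up to a negligible term, and by (W1),
$$W_2\big(P_\sigma,\Phi(\sigma\,\cdot)_\#\pi_\sigma\big)\ \text{ is negligible}.\tag{6}$$

The Taylor series of $j_0$ is a series in $|v|^2$, and the terms with $k\ge1$ first contribute at order $\sigma^\nu$. The normalization therefore forces $j_0=1+O(|v|^\nu)$ when $\nu<\infty$. Consequently, on $|u|\le r/\sigma$,
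$$j_\sigma(\sigma u)=1+\sigma^\nu h(u)+O\big(\sigma^{\nu+1}(1+|u|)^{\nu+1}\big),\qquad h=\sum_{0\le k\le\nu/2}h_k.\tag{7}$$
Here $h_k$ is the homogeneous Taylor term of $j_k$ of degree $\nu-2k$, and $h_k\ne0$ for some $k\ge1$. For every value of $\nu$, the same reasoning at order two gives
$$j_\sigma(\sigma u)=1+\sigma^2a\,(1-|u|^2/d)+O\big(\sigma^3(1+|u|)^3\big).\tag{8}$$

For lower bounds, extend $\Phi^{-1}$ from $\Phi(B(r))$ to a bounded Lipschitz map $\Theta:\mathcal M\to\mathbb R^d$. When $\Sigma_T=I$, Kirszbraun's theorem lets us make $\operatorname{Lip}\Theta$ arbitrarily close to $1$ by shrinking $r$. Given a Borel map $R$, put $S=\Theta\circ R$ and $Y_\sigma=S(\sigma U)/\sigma$. Then (6) gives
$$W_2\big(\pi_\sigma,\mathcal L(Y_\sigma)\big)\le\operatorname{Lip}(\Theta)\,\sigma^{-1}\mathcal E_\sigma(R)+\text{negligible}.\tag{9}$$

## III. Optimal $W_2$ Error for Gaussian Marginalization

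Throughout this section $P_\sigma=P_\sigma^{\rm marg}$.

**Theorem III.1 (The optimal constant is intrinsic).** In the centered isotropic case,
$$c_{\rm marg}:=\min_R\ \limsup_{\sigma\downarrow0}\ \sigma^{-3}\mathcal E_\sigma(R)=\frac{|\mathrm{Scal}(p)|}{\sqrt{2d(d+4)}}.$$
The minimum is over all retractions and is attained by a smooth one.

*Proof.* By (1) and (4), $a=\mathrm{Scal}(p)/2$. Using only (6), (8) and (9), we show that the minimum equals
$$|a|\sqrt{\frac{2}{d(d+4)}}.\tag{10}$$
Let $f_*(u)=\frac12|u|^2-\frac{|u|^4}{4(d+4)}$, so that $\nabla f_*(u)=\big(1-\frac{|u|^2}{d+4}\big)u$. The moments of $\chi^2_d$ give
$$\mathbb E|\nabla f_*(U)|^2=\mathbb E\langle\nabla f_*(U),U\rangle=\frac{2d}{d+4}.\tag{11}$$

*Upper bound.* Put $\lambda=1-a\sigma^2/d$. By (8), the densities of $\pi_\sigma$ and $\mathcal N(0,\lambda^2I)$ relative to $\gamma$ differ by at most $C\sigma^3(1+|u|)^4e^{C\sigma^2|u|^2}$. Thus (W2) and (6) give
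$$W_2\big(P_\sigma,\mathcal L(\Phi(\lambda\sigma U))\big)=O(\sigma^4).\tag{12}$$
Define
$$R_*(v)=\Phi\Big(v-\frac{a|v|^2}{d(d+4)}\,v\Big).$$
The arguments of $\Phi$ in $R_*(\sigma U)$ and in $\Phi(\lambda\sigma U)$ differ by $\frac ad\sigma^3\nabla f_*(U)$. The map $\Phi$ is Lipschitz and $D\Phi(0)$ is an isometry. Dominated convergence and (11) show that $\limsup\sigma^{-3}\mathcal E_\sigma(R_*)$ is at most (10).

*Lower bound.* We may assume $\mathcal E_\sigma(R)=O(\sigma^3)$. Write $S(v)=v+\Gamma(v)+o(|v|^2)$ with $\Gamma$ homogeneous quadratic. Since $S$ is bounded, $|Y_\sigma|\le C|U|$ and $|Y_\sigma-U|\le C\sigma|U|^2$. By (8), (9) and (W3), every polynomial $f$ satisfies
$$\mathbb Ef(Y_\sigma)-\mathbb Ef(U)=O(\sigma^2).\tag{13}$$

The term of order $\sigma$ gives $\mathbb E\langle\nabla f(U),\Gamma(U)\rangle=0$. Gaussian integration by parts then gives $\langle u,\Gamma(u)\rangle-\operatorname{div}\Gamma(u)\equiv0$. In particular, the cubic part $\langle u,\Gamma(u)\rangle$ vanishes. Hence
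$$e(v):=|S(v)|^2-|v|^2=o(|v|^3),\qquad |e(v)|\le C|v|^3\ \text{ for all }v .$$

Set $\alpha(\sigma)=\sigma^{-4}\,\mathbb E\,e(\sigma U)$. It is bounded near $0$, by (13) with $f=|u|^2$. Differentiating the Gaussian density in $\sigma$ gives
$$\sigma\alpha'(\sigma)=\sigma^{-4}\,\mathbb E\big[e(\sigma U)\,(|U|^2-d-4)\big].$$
Now substitute $|Y_\sigma|^2=|U|^2+\sigma^{-2}e(\sigma U)$ into $f_*$. The term quadratic in $e$ has expectation $o(\sigma^2)$, so
$$\mathbb Ef_*(Y_\sigma)-\mathbb Ef_*(U)=-\frac{\sigma^2}{2(d+4)}\,\sigma\alpha'(\sigma)+o(\sigma^2).$$
Because $\alpha$ is bounded, $\sigma\alpha'(\sigma)\to0$ along some sequence $\sigma\downarrow0$.

On the other hand, (8), integration by parts and (11) give
$$\int f_*\,d\pi_\sigma-\mathbb Ef_*(U)=-\frac{2a}{d+4}\,\sigma^2+o(\sigma^2).$$
Apply (W3), (9) and (11) along that sequence, and then let $\operatorname{Lip}\Theta\to1$. This proves the lower bound (10). ∎

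The next theorem covers general $\Sigma$ and $\delta$. Its lower bound needs differentiability at one point only.

**Theorem III.2 (Optimal order).**

1. If $\nu<\infty$, then $\mathcal E_\sigma(\Phi)=O(\sigma^{\nu+1})$, and every weak retraction satisfies $\limsup\sigma^{-\nu-1}\mathcal E_\sigma(R)>0$.
2. If $J_\sigma-J_0$ is negligible uniformly near $p$, then $\mathcal E_\sigma(\Phi)$ is negligible.

We first isolate the constraint that a single map must obey across scales. Put $M_s=\mathbb E|U|^s$, so that $M_{s+2}=(d+s)M_s$. Let $U_s$ have density $|u|^s/M_s$ relative to $\gamma$.

Fix a smooth $\phi>0$ on $S^{d-1}$ with mean $1$. For $s\in[1,2]$ define
$$f_s(u)=\phi(u/|u|)\,|u|^s,\qquad \psi_s(v)=|v|^{-\nu}\Big(\frac{f_s(S(v))}{|v|^s}-1\Big),$$
with $f_s(0)=0$. Write $\langle\phi,h_k\rangle$ for the spherical mean of $\phi h_k$.

**Lemma III.3 (Comparison across scales).** If $\nu<\infty$ and a Borel map $R$ satisfies $\mathcal E_\sigma(R)=o(\sigma^{\nu+1})$, then for $s\in[1,2]$,
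$$\lim_{\sigma\downarrow0}\mathbb E\,\psi_s(\sigma U_\nu)=\Lambda(s):=\sum_{0\le k\le\nu/2}\frac{\langle\phi,h_k\rangle}{\prod_{i=1}^k(s+d+\nu-2i)} .\tag{14}$$
In particular, $\Lambda$ is convex on $[1,2]$.

*Proof.* We have $|f_s(u)-f_s(u')|\le C(1+|u|+|u'|)|u-u'|$. By (9), $Y_\sigma$ has bounded second moment and its law is within $o(\sigma^\nu)$ of $\pi_\sigma$. Cauchy–Schwarz and (7) give
$$\mathbb Ef_s(Y_\sigma)-M_s=\sigma^\nu\,\mathbb E[f_s(U)h(U)]+o(\sigma^\nu).$$
The left side equals $\sigma^\nu M_{s+\nu}\,\mathbb E\psi_s(\sigma U_{s+\nu})$. Also $\mathbb E[f_sh]=\sum_k\langle\phi,h_k\rangle M_{s+\nu-2k}$. Therefore $\mathbb E\psi_s(\sigma U_{s+\nu})\to\Lambda(s)$.

It remains to make the averaging measure independent of $s$. By the beta–gamma identity, $U_\nu$ has the law of $\sqrt b\,U_{s+\nu}$, where $b\sim\mathrm{Beta}\big(\frac{d+\nu}2,\frac s2\big)$ is independent of $U_{s+\nu}$. Since $0<b\le1$, conditioning on $b$ gives (14). Fubini's theorem applies because $\psi_s\ge-|v|^{-\nu}$ and $\mathbb E|U_\nu|^{-\nu}<\infty$.

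Finally, $s\mapsto\psi_s(v)$ is convex for every $v\ne0$, so the limit is convex. ∎

*Proof of Theorem III.2.* The upper bound in part 1 follows from (6), (7) and (W2).

In part 2, the normalization and (L) show that the image of $(j_0-1)\mathbf 1_{B(r)}\,dv$ under $v\mapsto|v|^2$ vanishes near $0$. Since $j_0$ is radial, $j_0=1$ near $0$. Now (6) and (W2) give the claim.

For the lower bound, suppose that a weak retraction has error $o(\sigma^{\nu+1})$. Let $k\ge1$ be the largest index with $h_k\ne0$. Choose $\phi$ with $\langle\phi,h_k\rangle\ne0$; either $\phi=1$ or $\phi=1+\epsilon h_k$ with small $\epsilon$ will do. Then $\Lambda$ has a pole at $s_0=2k-d-\nu$ and none to its right.

Let $\partial$ be the forward difference in $s$ with step $1/4$, and take $s\in[1,5/4]$. With $t=|S(v)|/|v|$,
$$\partial^2\psi_s(v)=|v|^{-\nu-s}f_s(S(v))\,(t^{1/4}-1)^2\ge0,\qquad \partial^3\psi_s(v)=(t^{1/4}-1)\,\partial^2\psi_s(v).$$
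On $|v|\le\sqrt\sigma$ we have $t\to1$ uniformly, because $S(v)=v+o(|v|)$. The event $|\sigma U_\nu|>\sqrt\sigma$ has probability smaller than every power of $\sigma$, and on it $|\psi_s|\le C\sigma^{-(\nu+2)/2}$ for all $s\in[1,2]$. Hence
$$\big|\mathbb E\,\partial^3\psi_s(\sigma U_\nu)\big|\le o(1)\,\mathbb E\,\partial^2\psi_s(\sigma U_\nu)+o(1).$$
By (14), $\partial^3\Lambda=0$ on $[1,5/4]$. This is impossible, because $\partial^3\Lambda$ is a rational function with a pole at $s_0$. ∎

We now identify the manifolds on which the error can be made negligible. Condition (iv) shows that refitting the tangent Gaussian does not enlarge this class.

**Theorem III.4 (Exponential accuracy and the order barrier).** Let $\Sigma=I$. The following are equivalent.

- **(i)** $\mathcal D_y$ is harmonic on $N_y\mathcal M$ for every $y\in\mathcal M$.
- **(ii)** For every $\mu\in\mathcal T_\rho$, some smooth retraction has negligible error.
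- **(iii)** For every $\mu\in\mathcal T_\rho$, some weak retraction has error $o(\sigma^3)$.
- **(iv)** For every $\mu\in\mathcal T_\rho$, there are a smooth retraction $R$ and Gaussians $G_\sigma$ on $T$, with mean $O(\sigma)$ and covariance $O(\sigma^2)$, such that $W_2(P_\sigma,R_\#G_\sigma)=o(\sigma^{2d+6})$.

*Proof.* Under (i), formula (4) gives $J_\sigma=J_0$, so (ii) follows from Theorem III.2. Clearly (ii) implies (iii) and (iv). If (i) fails, then $\Delta\mathcal D_p(\delta)\ne0$ for some $p$ and some $|\delta|<\rho$. At $\mu=p+\delta$ we have $\nu=2$, so (iii) fails.

It remains to derive (i) from (iv). For $d=1$, (i) always holds, so let $d\ge2$. Put $K=\lfloor d/2\rfloor$, $N=2d+5$ and $\tau=\sigma^2$. Fix $\mu$, work in the chart $R$, and write
$$\log(J_\sigma/J_0)=\sum_{k\ge1}\tau^kL_k(v),\qquad L_1=J_1/J_0 .$$

*Step 1: the Taylor term of $L_k$ of degree $i$ vanishes if $i\ge3$ and $2k+i\le N$.* Define $\pi'_\sigma$ like $\pi_\sigma$, by normalizing and rescaling (2), but in the chart $R$. Let $G'_\sigma$ be $G_\sigma$ rescaled by $1/\sigma$. The argument for (9) gives $W_2(\pi'_\sigma,G'_\sigma)=o(\sigma^N)$.

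Up to a constant, the log density of $\pi'_\sigma$ has an expansion $-|u|^2/2+\sum_{l\ge1}\sigma^l\ell_l(u)$ with polynomial coefficients. The Taylor term of $L_k$ of degree $i$ is exactly the degree-$i$ part of $\ell_{2k+i}$. Indeed, $F$ contributes to $\ell_l$ only in degree $l+2$, and $J_0\,d\mathrm{Vol}$ only in degree $l$. It thus suffices to show that $\deg\ell_l\le2$ for $l\le N$.

Suppose $l\le N$ is the first exception. The terms before it define Gaussians $G^0_\sigma\to\gamma$. By Laplace's method and (W3), every polynomial $f$ satisfies
$$\int f\,d(G'_\sigma-G^0_\sigma)=\sigma^l\operatorname{Cov}\big(f(U),\ell_l(U)\big)+o(\sigma^l).\tag{15}$$
Taking $\deg f\le2$ shows that the parameters of the two Gaussians differ by $O(\sigma^l)$.

Now let $f$ be the top Hermite component of $\ell_l$. It is orthogonal to all quadratics, so the function $(m,C)\mapsto\int f\,d\mathcal N(m,C)$ has zero gradient at $(0,I)$. The left side of (15) is then $o(\sigma^l)$, while the covariance is positive. This is a contradiction.

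*Step 2: the first two derivatives of $L_1$ vanish at $0$.* Restrict to a line $v=te$, and give $\tau$ weight $2$ and $t$ weight $1$. By Step 1, modulo terms of weight greater than $N$,
$$J_\sigma/J_0\equiv\exp\Big(\sum_{k\ge1,\ 0\le i\le2}c_{ki}\,\tau^kt^i\Big).$$
By (3), the left side has degree at most $K$ in $\tau$.

On the right, the coefficient of $(\tau t^2)^{K+1}$ is $c_{12}^{K+1}/(K+1)!$. This monomial has weight $4K+4\le N$, so $c_{12}=0$.

All remaining monomials in the exponent have $i\le k$. The coefficient of $(\tau t)^i$ is therefore the $i$th Taylor coefficient $\epsilon_i$ of $\exp(c_{11}z+c_{22}z^2)$. Since $3K+6\le N$, we get $\epsilon_{K+1}=\epsilon_{K+2}=0$. These coefficients satisfy
$$(i+1)\epsilon_{i+1}=c_{11}\epsilon_i+2c_{22}\epsilon_{i-1}.$$
If $c_{22}\ne0$, running the recurrence backwards gives $\epsilon_0=0$, which is false. Thus $c_{22}=0$, and then $\epsilon_{K+1}=0$ gives $c_{11}=0$. The direction $e$ was arbitrary, so the claim follows.

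*Step 3: varying the mean.* Define
$$q(y,\mu)=\frac{\Delta\mathcal D_y}{\mathcal D_y}\big((I-\Pi_y)(\mu-y)\big),\qquad \tilde q(\mu)=q(g(\mu),\mu).$$
By (4), $q(\cdot,\mu)=2L_1$. Step 2 and the joint smoothness of $q$ give
$$q(y,\mu)=\tilde q(\mu)+O(|y-g(\mu)|^3)$$
locally uniformly. For $x=y+w\in\mathcal T_\rho$ and $t\in T_y\mathcal M$, the definition gives $q(y,x+t)=\tilde q(x)$. Hence $\tilde q(x+t)=\tilde q(x)+O(|t|^3)$.

It follows that $\eta(x):=\nabla\tilde q(x)$ is normal at $g(x)$ for every $x$, and that the Hessian of $\tilde q$ vanishes on $T_y\mathcal M\times T_y\mathcal M$. Weingarten's formula now gives
$$0=\Pi_y\,D\eta(x)\,t=-A_{\eta(x)}\,Dg(x)\,t=-A_{\eta(x)}(I-A_w)^{-1}t .$$
So $A_{\eta(x)}=0$, and $\mathcal D_y$ is invariant under translation along $\eta(x)$. The derivative of $\tilde q$ at $x$ in that direction is therefore zero. This derivative equals $|\eta(x)|^2$, so $\nabla\tilde q\equiv0$.

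Thus $\Delta\mathcal D_y$ is a constant multiple of $\mathcal D_y$. Comparing degrees shows that the constant is zero. ∎

Finally we drop the requirement that the map be a retraction. The sign of $a$ then becomes decisive. Recall that $a=\mathrm{Scal}(p)/2$ in the centered isotropic case.

**Theorem III.5 (Arbitrary Borel maps).** If $a<0$, every Borel map $R:T\to\mathcal M$ satisfies $\limsup\sigma^{-3}\mathcal E_\sigma(R)>0$. If $a>0$, some Borel map has negligible error.

*Proof.* In both cases $\nu=2$, and $d\ge2$ by (3). For $\phi=1$, equations (8) and (14) give
$$\Lambda(s)=\frac a{s+d}-\frac ad .$$
If $a<0$, this function is strictly concave, so Lemma III.3 excludes error $o(\sigma^3)$.

Let $a>0$. On $\{(t,v):|v|^2\le t\le r^2\}$ define
$$\Xi(dt,dv)=j_0(v)\,\delta_{|v|^2}(dt)\,dv+\sum_{k\ge1}j_k(v)\,\frac{(t-|v|^2)^{k-1}}{2^k(k-1)!}\,dt\,dv .$$
Since $j_1(0)=a>0$, this measure is positive for small $r$. We have $\int_0^\infty e^{-s/2\sigma^2}s^{k-1}ds=2^k(k-1)!\,\sigma^{2k}$. The $v$-marginal of $(2\pi\sigma^2)^{-d/2}e^{-t/2\sigma^2}\,\Xi$ is therefore the pullback of (2), up to negligible total variation. In particular, its mass is $1$ up to a negligible term.

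By (L), the $t$-marginal of $\Xi$ agrees on some $[0,t_0)$ with the image of Lebesgue measure under $v\mapsto|v|^2$. Disintegrate $\Xi$ over $t$ into probability measures $\Xi_t$. The uniform measure on $S^{d-1}$ has no atoms, so there is a jointly Borel map $\kappa(t,\omega)$ whose law under uniform $\omega$ is $\Xi_t$. Set
$$R(v)=\Phi\big(\kappa(|v|^2,v/|v|)\big)\quad\text{for }0<|v|^2<t_0,$$
and $R(v)=p$ otherwise. Then $R$ is bounded and $R_\#Q_\sigma$ differs from (2) by negligible total variation. Lemma II.1 and (W1) finish the proof. ∎

*Interpretation.* The leading factor $J_0$ in (2) can be absorbed by a change of variables. The obstruction comes from the factors $J_k$, $k\ge1$, which arise from averaging the focal polynomial over normal noise. A harmonic polynomial is unchanged by isotropic averaging, so in that case no obstruction arises.

## IV. Optimal $W_2$ Error for Gaussian Conditioning

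For conditioning, the obstruction is the dependence of the normalizing constant on $\sigma$. Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$, and put
$$\beta=2\|\mathrm{II}_p\|_F^2-|H_p|^2,\qquad \theta(t)=\frac{\mathrm{Vol}\{y\in\mathcal M:|y-p|\le t\}}{\omega_dt^d}-1 .$$
The invariant $\beta$ is known from the volume expansion of extrinsic balls [14], [15].

**Theorem IV.1 (Optimal error for conditioning).** Let $P_\sigma=P^{\rm cond}_\sigma$ in the centered isotropic case.

1. Over all retractions,
$$c_{\rm cond}:=\min_R\ \limsup_{\sigma\downarrow0}\ \sigma^{-3}\mathcal E_\sigma(R)=\frac{|\beta|}{4\sqrt{2d(d+4)}} .$$
2. If $\beta>0$, no Borel map has error $o(\sigma^3)$.
3. Let $d\ge2$, and suppose $\theta$ vanishes at $0$ to finite order $l$. Then some smooth retraction has error $O(\sigma^{l+1})$, and no weak retraction has error $o(\sigma^{l+1})$.
4. Let $d\ge2$, and suppose $Z_\sigma-1$ is negligible, as happens when $\theta=0$ near $0$. Then some smooth retraction has negligible error.

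*Proof.* In graph coordinates $x\in T$,
$$|y-p|^2=|x|^2+\tfrac14|\mathrm{II}(x,x)|^2+O(|x|^5),\qquad \frac{d\mathrm{Vol}}{dx}=1+\tfrac12\sum_i|\mathrm{II}(x,e_i)|^2+O(|x|^3).$$
Since $\mathbb E|\mathrm{II}(U,U)|^2=|H|^2+2\|\mathrm{II}\|_F^2$, we obtain $Z_\sigma=1+\beta\sigma^2/8+o(\sigma^2)$. Thus $a=-\beta/8$.

For $d\ge2$, statements (6)–(9) were proved in Section II. For $d=1$, let $\Phi$ be the parametrization by signed chord length. Then $F=v^2$ and $j_0=1+\beta v^2/8+O(|v|^3)$. So (6), (8) and (9) still hold, and (8) is (7) when $\beta\ne0$.

Part 1 is now (10). Part 2 is the first half of the proof of Theorem III.5, which uses only Lemma III.3.

Integration by parts in the radius gives $Z_\sigma=1+\mathbb E\,\theta(\sigma|U_2|)$. Hence $\nu=l$ in part 3, and $Z_\sigma-1$ is negligible when $\theta=0$ near $0$. The proof of Theorem III.2 uses only Section II-B, so it gives parts 3 and 4. ∎

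**Corollary IV.2 (A joint lower bound).** In the centered isotropic case, with a separate retraction allowed for each operation,
$$c_{\rm marg}+4c_{\rm cond}\ \ge\ \frac{\|\mathrm{II}_p\|_F^2}{\sqrt{2d(d+4)}} .$$

*Proof.* Use $\mathrm{Scal}(p)+\beta=\|\mathrm{II}_p\|_F^2$ and the triangle inequality. ∎

## V. Examples

### A. Circle and planar poses

Suppose every shape operator has rank at most one. Then $\mathcal D_y$ is affine, and (3) gives $J_\sigma=J_0$ for every $\Sigma$ and $\delta$. Marginalization therefore admits negligible error. This covers all curves and the planar pose space $\mathbb R^2\times S^1\subset\mathbb R^4$.

Consider the circle benchmark of [2], with radius $\rho$, $\Sigma=I$ and $p=(\rho,0)$. At polar angle $\vartheta$, the coordinate (5) is $v=|\mu|\sin\vartheta$, and $\Sigma_T^{1/2}=\rho/|\mu|$. The exponentially accurate retraction is thus the orthographic one,
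$$x\mapsto\big(\sqrt{\rho^2-x^2},\,x\big),$$
for every offset below the reach. The normalization map used in [2] has $x=\rho\tan\vartheta$ in place of $x=\rho\sin\vartheta$. For conditioning on the same circle, $\beta=\rho^{-2}>0$, so no Borel map attains $o(\sigma^3)$.

### B. Matrices with a prescribed spectrum

By (1), flat manifolds satisfy condition (i) of Theorem III.4. The converse holds for $d\le2$, again by (1). It also holds in codimension one, where a harmonic $\mathcal D_y$ is affine and the shape operator has rank at most one. It fails already in dimension three and codimension two.

**Proposition V.1 (Non-flat examples).** Let $\lambda_1>\dots>\lambda_k$ with $k\ge3$, and use the Frobenius norm.

1. The real symmetric matrices with this spectrum form a non-flat manifold satisfying the conditions of Theorem III.4. For conditioning, $c_{\rm cond}>0$ at every point.
2. On the Hermitian matrices with this spectrum, centered isotropic conditioning admits a smooth retraction with negligible error. For marginalization, $c_{\rm marg}>0$ at every point.

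*Proof.* Both manifolds are compact orbits of isometric actions, so it suffices to work at $p=\operatorname{diag}(\lambda)$.

In the real case, the normal space consists of the diagonal matrices $W=\operatorname{diag}(w)$. The field $OWO^\top$ is normal along $OpO^\top$. Differentiating at $O=I$ shows that $E_{ij}+E_{ji}$ is an eigenvector of $A_W$ with eigenvalue $-(w_i-w_j)/(\lambda_i-\lambda_j)$. Therefore
$$\mathcal D_p(W)=\frac{V(\lambda+w)}{V(\lambda)},\qquad V(x)=\prod_{i<j}(x_i-x_j).$$
The Vandermonde polynomial $V$ is harmonic, because $\Delta V$ is antisymmetric and has lower degree than $V$.

By the Gauss equation, the plane spanned by $E_{12}+E_{21}$ and $E_{23}+E_{32}$ has sectional curvature
$$-\frac1{(\lambda_1-\lambda_2)(\lambda_2-\lambda_3)}\ne0 .$$

In the Hermitian case $d=k(k-1)$. The Harish-Chandra formula [16] states that, for a constant $C_\lambda>0$ and all $t>0$,
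$$\int_{U(k)}e^{t\operatorname{tr}(OpO^*p)}\,dO=C_\lambda\,t^{-d/2}\det\big(e^{t\lambda_i\lambda_j}\big)_{i,j}.$$
With $t=\sigma^{-2}$, it shows that $Z_\sigma$ is a constant multiple of $e^{-t|\lambda|^2}\det(e^{t\lambda_i\lambda_j})$. The identity permutation contributes $1$ to this expression, and every other permutation contributes a negligible amount. Since $Z_\sigma\to1$, part 4 of Theorem IV.1 applies.

Each manifold lies in a sphere, so $\mathrm{II}_p\ne0$. Corollary IV.2 gives the two positivity claims. ∎

For $k=3$, the real example is the space of orientations of a body with three distinct principal moments, embedded by its inertia tensor. It has dimension three and lies in the five-dimensional affine space of fixed trace. Geometrically, it is Cartan's isoparametric hypersurface of $S^4$.

## VI. Discussion

*a) Comparing the two operations.* The circle experiments in [2] found conditioning less robust than marginalization. With optimal retractions, the ordering depends on the manifold, as the unit spheres show.

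| Manifold | $c_{\rm marg}$ | $c_{\rm cond}$ |
|---|---|---|
| $S^1$ | $0$ (negligible error) | $1/(4\sqrt{10})$ |
| $S^2$ | $1/\sqrt6$ | $0$ (negligible error) |
| $S^3$ | $6/\sqrt{42}$ | $3/(4\sqrt{42})$ |

The conditioning entry for $S^2$ uses Archimedes' theorem that a cap of chord radius $t$ has area $\pi t^2$. For unit quaternions, the optimal marginalization constant is eight times the conditioning constant.

*b) Changing the covariance.* The cubic lower bounds keep the linearized tangent law $Q_\sigma$. In the centered isotropic case, (12) shows that using $\Phi$ and multiplying the covariance by $(1-a\sigma^2/d)^2$ gives error $O(\sigma^4)$. This is a correction of Bartlett type. Theorem III.4(iv) limits what such corrections can achieve for isotropic marginalization at all means.

*c) Limitations.* The results are asymptotic, assume a $C^\infty$ manifold, and have remainder terms that depend on that manifold. The lower bounds concern the limit superior in $\sigma$. The sharp constants and all conditioning results assume centered isotropic noise. We do not claim that the exponent $2d+6$ is optimal, and we have not classified all submanifolds with harmonic focal polynomials.

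## VII. Conclusion

For centered isotropic noise, the cubic error that no retraction can remove is set by scalar curvature for marginalization and by $2\|\mathrm{II}\|_F^2-|H|^2$ for conditioning. Wherever the second fundamental form is nonzero, at least one of the two errors remains. For isotropic marginalization, exponential accuracy is attainable at every mean in the reach tube exactly when the focal polynomials are harmonic, and this can happen on compact manifolds that are not flat.
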